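# The Price of Approximate Inference in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian bandit algorithms usually run on approximate posteriors. Huang, Lam and Zhang showed that if two $\alpha$-divergences, of orders $\alpha_1>1$ and $\alpha_2<0$, are at most $\epsilon$, then Linear Thompson Sampling (LinTS) has regret at most $Md^{3/2}\sqrt T$ up to logarithms, where $M\asymp(1+\epsilon)^{1/(\alpha_1-1)}$. We determine the true cost of the inference error. For Gaussian LinTS, it adds to the dimension instead of multiplying it: the regret is $\tilde O(d\sqrt{(d+M\log(2+\epsilon))T})$. For long horizons, our bound on the expected regret is tight up to a constant factor. On a fixed arm set, a staged version of LinTS saves a further factor $\sqrt d$, and thus attains the minimax rate $\tilde O(d\sqrt T)$ under any constant inference error. Finally, a retuned Linear Bayesian Upper Confidence Bound algorithm (LinBUCB) has regret $\tilde O(\sqrt{d(d+\log(2+\epsilon))T})$. This is optimal among all policies that see the rewards only through the approximate posterior.

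## 1 Introduction

In a stochastic bandit problem, a learner must explore uncertain arms while collecting reward. Thompson sampling [2, 3, 4] and the Bayesian Upper Confidence Bound [5] do this with samples and quantiles of a posterior distribution. When the posterior is expensive to compute, an approximation takes its place. One then needs to know how accurate the approximation must be.

Langevin and variational methods have regret guarantees when they are run to high accuracy [8, 9]. For an error that does not vanish, Phan et al. [6] show that one bounded $\alpha$-divergence allows linear regret. Huang et al. [7] obtain logarithmic regret in Bernoulli bandits from two bounded divergences. The closest work to ours is that of Huang, Lam and Zhang [1], who bring the two-divergence condition to linear bandits. They show that LinTS and LinBUCB keep their rates in $d$ and $T$, multiplied by a function of the error level $\epsilon$. They give no lower bound under this condition. The function matters because divergences between $d$-dimensional distributions typically grow with $d$.

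The theory of exact sampling has also advanced. Abeille et al. [11] obtain $\tilde O(d\sqrt T)$ regret on smooth, strongly convex arm sets. Gopalan [10] obtains $O(d\sqrt T)$ expected regret on general fixed arm sets by freezing the sampling mean in stages. That argument uses the symmetry and zero mean of the perturbation, and an approximate posterior need have neither property.

In this study, we sharpen the bounds of [1] in both the error level and the dimension. In the table, $M\asymp(1+\epsilon)^{1/(\alpha_1-1)}$, $\ell=\log(2+\epsilon)$, and logarithms of $d$ and $T$ are omitted.

| Algorithm | Bound in [1] | Our bound | Lower bound |
|---|---|---|---|
| LinTS, any well-behaved posterior | $Md^{3/2}\sqrt{\ell T}$ | $d^{3/2}\sqrt{M\ell T}$ | $d^{3/2}\sqrt{MT}$ for some posterior and large $\epsilon$ |
| LinTS, Gaussian posterior | $Md^{3/2}\sqrt{\ell T}$ | $d\sqrt{(d+M\ell)T}$ | matching |
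| Staged LinTS, fixed arm set | none | $\sqrt{d(d+M\ell)T}$ | $d\sqrt T$ [17] |
| LinBUCB, Gaussian posterior | $d\sqrt{\ell T}$ | $\sqrt{d(d+\ell)T}$ after retuning | matching, for all posterior-based policies |

We make three contributions.

1) We determine the worst-case regret of Gaussian LinTS jointly in $d$, $T$ and $\epsilon$. The inference error leaves the order of the regret unchanged exactly when $M\ell=O(d)$. Our upper bounds also cover the Kullback–Leibler (KL) endpoints $\alpha_1=1$ and $\alpha_2=0$, which [1] excludes.

2) We show that the staged sampler of [10] remains minimax optimal, up to logarithms, whenever $M\ell=\tilde O(d)$. For example, let $\alpha_1=2$ and $\epsilon=d$. The bound in [1] is then $\tilde O(d^{5/2}\sqrt T)$. Ours is $\tilde O(d^{3/2}\sqrt T)$ for Gaussian LinTS and $\tilde O(d\sqrt T)$ for its staged version.

3) We determine, up to logarithms, the minimax regret of learning from an approximate Gaussian posterior. LinBUCB attains it and tolerates $\epsilon=e^{O(d)}$ with no loss in rate.

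All our results concern frequentist regret. For the Bayesian regret of exact posterior sampling, see [20].

## 2 Methodology

**Notations.** We write $\|x\|_V=\sqrt{x^\top Vx}$ and $\operatorname{dist}(y,A)=\inf_{a\in A}\|y-a\|$. The quantile function of a random variable $Y$ is $\mathcal Q(\gamma,Y)=\inf\{y:\mathbb P(Y\le y)\ge\gamma\}$. The standard normal distribution function is $\Phi$, and $e_1,\dots,e_d$ is the standard basis. The notation $\tilde O$ hides logarithms of $d$, $T$ and $1/\delta$, and constants that do not depend on $d$, $T$ or the error level.

In round $t\le T$, the learner receives an arm set $\mathcal X_t\subset\mathbb R^d$, pulls $x_t\in\mathcal X_t$ and observes $r_{t+1}=x_t^\top\theta^*+\xi_{t+1}$. Define

$$J_t(\theta)=\max_{x\in\mathcal X_t}x^\top\theta,\qquad \Delta_t=J_t(\theta^*)-x_t^\top\theta^*,\qquad R(T)=\sum_{t=1}^T\Delta_t .$$

Ties are broken by a fixed measurable rule. Let $\mathcal F_t$ be the history, including $\mathcal X_t$, just before the learner randomizes in round $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

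**Assumption 2.1.** Each $\mathcal X_t$ is a nonempty compact subset of the unit ball, and $\|\theta^*\|\le S$. Given everything up to the choice of $x_t$, the noise has mean zero and satisfies $\mathbb E e^{b\xi_{t+1}}\le e^{b^2\nu^2/2}$ for all $b\in\mathbb R$. The constants $S,\nu>0$ are known.

Fix $\lambda\ge1$ and $\delta\in(0,1)$, and put $\delta'=\delta/(4T)$. Let

$$V_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}x_sr_{s+1},$$

$$\beta_t=\nu\sqrt{d\log(1+t/\lambda)+2\log(1/\delta')}+\sqrt\lambda S,\qquad \Gamma=4d\log(1+T/\lambda)+2\log(1/\delta').$$

**Proposition 2.2 ([15]).** Under Assumption 2.1, with probability at least $1-\delta'$, the events $\mathcal E_t=\{\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t\}$ hold for all $t$. Moreover, every arm sequence satisfies

$$\sum_{t\le T}\|x_t\|_{V_t^{-1}}^2\le2d\log(1+T/\lambda).\tag{1}$$

### 2.1 LinTS with Approximate Inference

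As in [1, 4], the exact posterior $\Pi_t$ is the law of $\hat\theta_t+\beta_tV_t^{-1/2}\eta$, where $\eta$ has a fixed distribution $\mathcal D$ with a density. An inference method supplies an $\mathcal F_t$-measurable approximation $Q_t$. LinTS draws $\tilde\theta_t\sim Q_t$ and pulls a maximizer of $x^\top\tilde\theta_t$.

**Assumption 2.3 ([1, 4]).** There are positive constants $\kappa_1,c_1,c_1'$ such that $\eta\sim\mathcal D$ has the following properties.

1. (Anti-concentration) $\mathbb P(u^\top\eta\ge1)\ge\kappa_1$ for every unit vector $u$.
2. (Concentration Type-I) $\mathbb P(\|\eta\|^2\le c_1d\log(c_1'd/\zeta))\ge1-\zeta$ for every $\zeta\in(0,1)$.

The Type-II condition of [1] controls linear functions of $\eta$. Our additive bound instead needs concentration around general sets.

**Assumption 2.4.** $\mathcal D$ has the anti-concentration property above, together with the following property for some $\sigma>0$.

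(Concentration Type-III) $\mathbb E\|\eta\|^2\le\sigma^2d$, and every Borel set $A$ with $\mathcal D(A)>0$ satisfies

$$\mathbb E\exp\big(\operatorname{dist}(\eta,A)^2/(4\sigma^2)\big)\le1/\mathcal D(A).\tag{2}$$

**Proposition 2.5 (Maurey [16]).** Inequality (2) holds if $\mathcal D$ has density $e^{-U}$ with $U(\eta)-\|\eta\|^2/(2\sigma^2)$ convex. In particular, $\mathcal N(0,I_d)$ satisfies Assumption 2.4 with $\sigma=1$ and $\kappa_1=\Phi(-1)$.

### 2.2 Staged LinTS with Approximate Inference

For a fixed arm set $\mathcal X$, we use the staged design of Gopalan [10], with a different scale and with approximate samples. Set $\mu_0=0$ and

$$\tau_0=60\nu+36\nu\sqrt{2\log(1/\delta')}+9\sqrt\lambda S.$$

Stage $j\ge0$ consists of the rounds $I_j=\{t\le T:2^j\le t<2^{j+1}\}$ and runs as follows.

1. In round $t\in I_j$, let $W_t=\lambda I+\sum_{s\in I_j,\,s<t}x_sx_s^\top$ and $\Pi_t=\mathcal N(\mu_j,\tau_0^2W_t^{-1})$.
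2. Draw $\tilde\theta_t$ from an approximation $Q_t$ of $\Pi_t$, and pull a maximizer of $x^\top\tilde\theta_t$.
3. At the end of the stage, set $\bar W_j=\lambda I+\sum_{s\in I_j}x_sx_s^\top$ and $\mu_{j+1}=\bar W_j^{-1}\sum_{s\in I_j}x_sr_{s+1}$.

The rewards of a stage are withheld from the inference method until that stage ends. They are not needed to define $\Pi_t$. The arms of a stage are therefore determined by the history before the stage and by the learner's random seeds. As usual, the environment does not see future seeds, so the noise condition also holds given all seeds.

### 2.3 LinBUCB with Approximate Inference

LinBUCB [1] pulls a maximizer of $\mathcal Q(\gamma,x^\top\tilde\theta_t)$, where $\tilde\theta_t\sim Q_t$. We take $\Pi_t=\mathcal N(\hat\theta_t,\tau^2V_t^{-1})$ with a free scale $\tau>0$. The choice $\tau=\nu$ is the Bayesian posterior of the Gaussian linear model. The scale used in [1] is of order $\sqrt d$ larger.

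## 3 Regret Analysis

Section 3.1 describes the inference error. Sections 3.2–3.4 give the upper bounds, and Section 3.5 gives the lower bounds. All proofs are in Appendix A.

### 3.1 The Alpha Divergence

For distributions with densities $p_1$ and $p_2$, let

$$D_\alpha(P_1,P_2)=\frac{\int p_1^\alpha p_2^{1-\alpha}-1}{\alpha(\alpha-1)},$$

with $D_1(P_1,P_2)=\mathrm{KL}(P_1,P_2)$ and $D_0(P_1,P_2)=\mathrm{KL}(P_2,P_1)$.

**Assumption 3.1.** There are $\alpha_1\ge1$, $\alpha_2\le0$ and finite $\epsilon_1,\epsilon_2\ge0$ such that, for all $t$,

$$D_{\alpha_1}(\Pi_t,Q_t)\le\epsilon_1,\qquad D_{\alpha_2}(\Pi_t,Q_t)\le\epsilon_2.$$

The assumption of [1] is the case $\alpha_1>1$, $\alpha_2<0$ and $\epsilon_1=\epsilon_2=\epsilon$. We measure the two errors by

$$M=\big(1+\alpha_1(\alpha_1-1)\epsilon_1\big)^{1/(\alpha_1-1)},\qquad L=\frac{\log\big(1+\alpha_2(\alpha_2-1)\epsilon_2\big)}{|\alpha_2|},$$

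with $M=e^{\epsilon_1}$ if $\alpha_1=1$ and $L=\epsilon_2$ if $\alpha_2=0$. Away from these endpoints, put $q_1=\alpha_1/(\alpha_1-1)$ and $q_2=(\alpha_2-1)/\alpha_2$. For $p\in(0,1]$, define

$$\kappa(p)=\begin{cases}(p/2)^{q_1}/M,&\alpha_1>1,\\ (2M)^{-2/p},&\alpha_1=1,\end{cases}$$

$$C_{\rm I}(p)=3\sqrt{\frac{c_1d\,\big(2L+\log(4c_1'd/p)\big)}{\kappa(p)}},\qquad C_{\rm III}(p)=\sigma\sqrt{2d}+4\sigma\sqrt{\frac{L+\log(2/p)}{\kappa(p)}}.$$

### 3.2 Finite-Time Regret Bound of LinTS

**Theorem 3.2 (Regret of LinTS).** Let Assumptions 2.1 and 3.1 hold, and define $C$ in either of the following ways.

1) If $\mathcal D$ satisfies Assumption 2.3, let $C=C_{\rm I}(\kappa_1)$.

2) If $\mathcal D$ satisfies Assumption 2.4, let $C=C_{\rm III}(\kappa_1)$.

Then, with probability at least $1-\delta$, LinTS with approximate inference satisfies

$$R(T)\le2\beta_T(1+C)\sqrt{T\Gamma}+2S\log(1/\delta').$$

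Moreover, $\mathbb ER(T)\le\beta_T(1+C)\sqrt{2dT\log(1+T/\lambda)}+S/2$.

For $\alpha_1>1$, Part 1) replaces the factor $M$ in [1] by $\sqrt M$ under the same distributional assumptions. Part 2) is the main improvement. For Gaussian LinTS it gives

$$R(T)=\tilde O\Big(d^{3/2}\sqrt T+d\sqrt{M(1+L)\,T}\Big),$$

whose first term does not involve the inference error.

The errors need only be small on average. If the error levels are $\mathcal F_t$-measurable and give constants $C_t$, the same proof yields the high-probability bound with $(1+C)\sqrt T$ replaced by $(\sum_t(1+C_t)^2)^{1/2}$.

### 3.3 Finite-Time Regret Bound of Staged LinTS

**Theorem 3.3 (Regret of Staged LinTS).** Let Assumptions 2.1 and 3.1 hold with $\mathcal X_t=\mathcal X$, and let $C=C_{\rm III}(1/4)$ with $\sigma=1$. With probability at least $1-\delta$, Staged LinTS with approximate inference satisfies

$$R(T)\le14\tau_0C\sqrt{T\Gamma}+6S+2S\log(1/\delta').$$

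For $\alpha_1>1$, this is $\tilde O(d\sqrt T+\sqrt{dM(1+L)T})$. One approximate sample and one linear optimization per round therefore suffice for the rate $\tilde O(d\sqrt T)$ whenever $M(1+L)=\tilde O(d)$. Under exact inference, the expected regret bound of [10] is better by logarithmic factors.

### 3.4 Finite-Time Regret Bound of LinBUCB

**Theorem 3.4 (Regret of LinBUCB).** Let Assumptions 2.1 and 3.1 hold with $\alpha_1>1$ and $\alpha_2<0$. Set $\gamma=1-e^{-\omega}$, where $\omega\ge q_1(\beta_T^2/\tau^2+4)+\log M$. With probability at least $1-\delta$, LinBUCB with approximate inference satisfies

$$R(T)\le\Big(\beta_T+\tau\sqrt{2(q_2\omega+L)}\Big)\sqrt{2dT\log(1+T/\lambda)}.$$

With $\tau=\nu$ and the smallest allowed $\omega$, the bound is $\tilde O(\sqrt{dT(d+\log M+L)})$. The proof is the quantile argument of [1, 7], applied with a smaller scale and a higher quantile. We include it because Theorem 3.7 shows that this tuning is optimal. The quantile is extreme, so the tuning suits approximations with computable distribution functions.

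**Outline of Proof Techniques.** Abeille and Lazaric [4] linearize the convex function $J_t$ at an optimistic parameter. In standardized coordinates, a typical optimistic parameter is at distance of order $\sqrt d$ from the sample. In [1], this distance is then multiplied by the cost of the inference error.

We instead linearize at the *nearest* optimistic parameter whose arm has small uncertainty. Such parameters have constant posterior mass, so (2) makes the distance dimension-free. "Small" is defined by a quantile, which lets us transfer the uncertainty from $\Pi_t$ to $Q_t$. The resulting inequality, Theorem A.2, holds for any target level in place of $J_t(\theta^*)$. This freedom lets us combine it with the cancellation across stages in [10].

Two ingredients have precedents under exact inference. Perneczky et al. [12] apply the Gaussian Poincaré inequality to the optimal-value function. A square-root dependence on an exploration probability appears in Roy et al. [13].

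### 3.5 Negative Results

The next theorem shows that both terms in the Gaussian bound are necessary. It also shows that Assumption 2.3 alone cannot give an additive bound.

**Theorem 3.5 (Lower bounds for LinTS).** Let $d\ge2$ and $T\ge4\lambda dM\log^2(4T)$. Put $\Lambda=\log(T/(\lambda dM))$. In each case below, there are $\theta^*$, a nonrandom sequence of arm sets, and approximations satisfying Assumption 3.1 such that, for every noise allowed by Assumption 2.1,

$$\mathbb ER(T)\ge c\min\big\{ST,\ \beta_T\sqrt{H\,dT\Lambda}\big\}.$$

Here $c>0$ is a universal constant.

1) $\mathcal D=\mathcal N(0,I_d)$ and $H=d$.

2) $\mathcal D=\mathcal N(0,I_d)$, $M\ge2$, $L\ge4$ and $H=ML$.

3) $\mathcal D$ is a suitable distribution satisfying Assumption 2.3 with universal constants, $M\ge2$, $L\ge\log(13d)$ and $H=Md$.

Part 1) concerns exact inference, and a lower bound of order $d^{3/2}\sqrt T$ for inflated posteriors appears in [14]. We prove this version to match the logarithmic factor. Parts 2) and 3) use two arms per round. They reweight the posterior toward a bad arm, as in [1, 6], while keeping both divergences bounded. The use of geometrically growing arms to gain a logarithm follows Li et al. [18].

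**Corollary 3.6 (Exact order).** Let $\alpha_1>1$, $\alpha_2<0$, $\epsilon_1=\epsilon_2=\epsilon$ and $d\ge2$. If $T\ge\max\{(\lambda dM)^2,\,4\lambda dM\log^2(4T)\}$, then the worst-case expected regret of Gaussian LinTS under Assumptions 2.1 and 3.1 is

$$\Theta\Big(\min\Big\{ST,\ \beta_T\sqrt{\big(d+\epsilon^{1/(\alpha_1-1)}\log(1+\epsilon)\big)\,dT\log T}\Big\}\Big).$$

The implied constants depend only on $\alpha_1$ and $\alpha_2$.

Finally, call a policy *posterior-based* if $x_t$ is a function of $(\mathcal X_s,Q_s)_{s\le t}$, the previous arms and independent randomness. LinTS and LinBUCB are examples.

**Theorem 3.7 (Lower bound for all posterior-based policies).** Let $d\ge2$, let the noise be i.i.d. $\mathcal N(0,\nu^2)$, and let $\Pi_t=\mathcal N(\hat\theta_t,\tau^2V_t^{-1})$. Put $\rho=\min\{2\log M/\alpha_1,\ 2L/(1-\alpha_2)\}$. For every posterior-based policy, there are an instance and approximations satisfying Assumptions 2.1 and 3.1 for which

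$$\mathbb ER(T)\ge\tfrac1{15}\min\{ST,\ \tau\sqrt{\rho dT}\}.$$

Every policy also has worst-case regret $\Omega(\nu d\sqrt T)$ when $T\ge\max\{d,d^2\nu^2/S^2\}$ [17, Theorem 24.2]. Under the assumption of [1], we have $\rho\asymp\log(1+\epsilon)$. Hence, for $\tau=\nu$ and large $T$, the minimax regret of posterior-based policies is $\tilde\Theta(\sqrt{dT(d+\log(1+\epsilon))})$. Theorem 3.4 attains this rate.

## 4 Conclusions

For Gaussian LinTS, an inference error $\epsilon$ adds $\epsilon^{1/(\alpha_1-1)}\log(1+\epsilon)$ to one factor of the dimension, and this cost is exact. Staging removes the remaining $\sqrt d$ gap on fixed arm sets. Quantiles reduce the cost to $\log(1+\epsilon)$, which no posterior-based policy can improve. We have not determined whether the term $\sqrt{dMT}$ is necessary for the staged algorithm, nor the sharp dependence on $\epsilon_1$ at the endpoint $\alpha_1=1$.

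## Appendix A. Proof

### A.1 Proofs of Results in Section 2.1

**Proof of Proposition 2.5.** We recall the standard argument. Strong convexity gives

$$U(y)+U(a)-2U\big((y+a)/2\big)\ge\|y-a\|^2/(4\sigma^2).$$

Let $F_1=e^{\operatorname{dist}(\cdot,A)^2/(4\sigma^2)-U}$ and $F_2=\mathbf 1_Ae^{-U}$. Then $\sqrt{F_1(y)F_2(a)}\le e^{-U((y+a)/2)}$ for all $y$ and $a$. The Prékopa–Leindler inequality gives $\int F_1\int F_2\le(\int e^{-U})^2=1$, which is (2). ∎

### A.2 Proofs of Results in Section 3.2

We begin with standard change-of-measure bounds, then prove the one-round inequality behind both sampling results.

**Proposition A.1.** Let $(\Pi,Q)$ satisfy the bounds of Assumption 3.1, and let $B$ be an event.

1) If $\alpha_1>1$, then $Q(B)\ge\Pi(B)^{q_1}/M$. If $\alpha_2<0$, then $Q(B)\le(e^L\Pi(B))^{1/q_2}$.

2) If $\Pi(B)\ge p/2$, then $Q(B)\ge\kappa(p)$.

3) For every measurable $F\ge0$, we have $\mathbb E_QF\le L+\log\mathbb E_\Pi e^F$.

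Conversely, the bounds of Assumption 3.1 hold whenever $1/M\le dQ/d\Pi\le e^L$.

**Proof.** Away from the endpoints, the two divergence bounds are equivalent to

$$\mathbb E_\Pi(d\Pi/dQ)^{\alpha_1-1}\le M^{\alpha_1-1},\qquad\mathbb E_Q(dQ/d\Pi)^{|\alpha_2|}\le e^{|\alpha_2|L}.\tag{3}$$

At the endpoints they read $\mathrm{KL}(\Pi,Q)\le\log M$ and $\mathrm{KL}(Q,\Pi)\le L$. The converse statement follows at once.

1) Hölder's inequality and (3) give $\Pi(B)=\mathbb E_Q[\mathbf 1_B\,d\Pi/dQ]\le(MQ(B))^{1/q_1}$. The second bound follows in the same way, with the roles of $\Pi$ and $Q$ exchanged.

2) For $\alpha_1>1$, use Part 1). For $\alpha_1=1$, data processing gives $\log M\ge\Pi(B)\log(1/Q(B))-\log2$, and hence $Q(B)\ge(2M)^{-2/p}$.

3) Jensen's inequality and (3) give $\mathrm{KL}(Q,\Pi)\le L$. Now apply the Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q,\Pi)+\log\mathbb E_\Pi e^F$. ∎

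**Theorem A.2 (One-round bound).** Let $\mathcal X$ be compact, let $x(\theta)$ maximize $x^\top\theta$ over $\mathcal X$, and let $J(\theta)$ be the maximum. Let $\Pi$ be the law of $\mu+\tau V^{-1/2}\eta$, where $\eta\sim\mathcal D$, $\tau>0$ and $V\succ0$. Suppose that $(\Pi,Q)$ satisfies the bounds of Assumption 3.1 and that $\Pi(J\ge v)\ge p$ for some $v\in\mathbb R$. Then

$$v-\mathbb E_Q[x(\theta)^\top\mu]\le\tau C\sqrt{\mathbb E_Q\|x(\theta)\|_{V^{-1}}^2},$$

where $C=C_{\rm I}(p)$ under Type-I concentration and $C=C_{\rm III}(p)$ under Type-III concentration.

**Proof.** We identify $\theta$ with $\eta=\tau^{-1}V^{1/2}(\theta-\mu)$, so that $\Pi$ becomes $\mathcal D$. Write $f(\eta)=J(\theta)$, $x_\eta=x(\theta)$ and $w(\eta)=\|x_\eta\|_{V^{-1}}$.

*Step 1: A set of good linearization points.* Let $m$ be the $(1-p/2)$-quantile of $w$ under $\mathcal D$. Then $\mathcal D(w\le m)\ge1-p/2$ and $\mathcal D(w\ge m)\ge p/2$. By the first inequality, the set

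$$A=\{f\ge v\}\cap\{w\le m\}$$

has $\mathcal D(A)\ge p/2$. By the second inequality and Proposition A.1, $Q(w\ge m)\ge\kappa(p)$. Therefore

$$m^2\le\mathbb E_Qw^2/\kappa(p).\tag{4}$$

*Step 2: Linearization.* For any $\eta$ and any $a\in A$, the arm $x_a$ is feasible, so

$$f(\eta)\ge f(a)+\tau x_a^\top V^{-1/2}(\eta-a)\ge v-\tau m\|\eta-a\|.$$

Optimizing over $a$ gives $f(\eta)\ge v-\tau m\operatorname{dist}(\eta,A)$. We also have $x_\eta^\top\mu\ge f(\eta)-\tau w(\eta)\|\eta\|$. Taking expectations and using Cauchy–Schwarz and (4), we obtain

$$v-\mathbb E_Q[x_\eta^\top\mu]\le\tau\left(\sqrt{\mathbb E_Q\|\eta\|^2}+\sqrt{\frac{\mathbb E_Q\operatorname{dist}(\eta,A)^2}{\kappa(p)}}\right)\sqrt{\mathbb E_Qw^2}.\tag{5}$$

*Step 3: Type-III concentration.* By (2) and Proposition A.1, every set $A'$ of positive mass satisfies

$$\mathbb E_Q\operatorname{dist}(\eta,A')^2\le4\sigma^2\big(L+\log(1/\mathcal D(A'))\big).$$

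For $A'=A$, the right side is at most $4\sigma^2(L+\log(2/p))$. The centered ball of radius $\sigma\sqrt{2d}$ has mass at least $1/2$ by Markov's inequality. Taking this ball as $A'$ gives

$$\sqrt{\mathbb E_Q\|\eta\|^2}\le\sigma\sqrt{2d}+2\sigma\sqrt{L+\log2}.$$

Since $\kappa(p)\le1$, the bracket in (5) is at most $C_{\rm III}(p)$.

*Step 4: Type-I concentration.* The variable $Y=\exp(\|\eta\|^2/(2c_1d))$ satisfies $\mathcal D(Y>y)\le\min\{1,c_1'd/y^2\}$. Integration gives $\mathbb E_{\mathcal D}Y\le2\sqrt{c_1'd}$.

Put $b^2=c_1d(2L+\log(4c_1'd/p))$. Proposition A.1 gives $\mathbb E_Q\|\eta\|^2\le b^2$. Type-I concentration with $\zeta=p/4$ shows that $A$ contains a point of norm at most $b$. Hence $\operatorname{dist}(\eta,A)\le\|\eta\|+b$. The bracket in (5) is therefore at most $b+2b/\sqrt{\kappa(p)}\le C_{\rm I}(p)$. ∎

We also need a standard martingale bound. Let $Y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable. On a fixed range of rounds, each of the inequalities

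$$\sum Y_t\le2\sum\mathbb E_tY_t+\log(1/\delta'),\qquad\sum\mathbb E_tY_t\le2\sum Y_t+2\log(1/\delta')\tag{6}$$

holds with probability at least $1-\delta'$. Indeed, $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. Thus $\exp\sum(Y_t-2\mathbb E_tY_t)$ and $\exp\sum(\frac12\mathbb E_tY_t-Y_t)$ are supermartingales, and Markov's inequality applies.

**Proof of Theorem 3.2.** Let $x^*$ be an optimal arm in round $t$. On $\mathcal E_t$,

$$J_t(\hat\theta_t+\beta_tV_t^{-1/2}\eta)\ge J_t(\theta^*)+\beta_t\big((V_t^{-1/2}x^*)^\top\eta-\|x^*\|_{V_t^{-1}}\big).$$

Anti-concentration gives $\Pi_t(J_t\ge J_t(\theta^*))\ge\kappa_1$, and this also holds when $x^*=0$. Apply Theorem A.2 with $v=J_t(\theta^*)$, $\mu=\hat\theta_t$ and $\tau=\beta_t$. Writing $w_t=\|x_t\|_{V_t^{-1}}$ and using $x_t^\top(\hat\theta_t-\theta^*)\le\beta_tw_t$, we get

$$\mathbb E_t\Delta_t\le\beta_t(1+C)\sqrt{\mathbb E_tw_t^2}\qquad\text{on }\mathcal E_t.\tag{7}$$

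Since $w_t^2\le1$, inequalities (1) and (6) give $\sum_t\mathbb E_tw_t^2\le\Gamma$ with probability at least $1-\delta'$. Since $0\le\Delta_t\le2S$, inequality (6) also gives

$$R(T)\le2\sum_t\mathbb E_t\Delta_t+2S\log(1/\delta')\tag{8}$$

with probability at least $1-\delta'$. Summing (7) and applying Cauchy–Schwarz proves the first claim. The total failure probability is at most $3\delta'\le\delta$.

For the second claim, take expectations in (7) and use Cauchy–Schwarz and (1). The rounds in which $\mathcal E_t$ fails contribute at most $2ST\delta'\le S/2$. ∎

### A.3 Proofs of Results in Section 3.3

Fix an optimal arm $x^*\in\mathcal X$. Let $\Delta(x)=(x^*-x)^\top\theta^*$ and $G\sim\mathcal N(0,I_d)$, and define

$$\Psi(u)=\max_{x\in\mathcal X}\big\{|(x-x^*)^\top u|-\tfrac12\Delta(x)\big\},\qquad s(W)=\mathcal Q\big(\tfrac12,\Psi(\tau_0W^{-1/2}G/3)\big).$$

The function $\Psi$ is nonnegative, even and convex, and $\Psi(0)=0$.

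The gap-penalized maximum, the Gaussian comparison of the noise and the cancellation between stages are ideas of Gopalan [10]. His potential is a Gaussian mean. We use the median $s(W)$, because Assumption 3.1 controls events of constant probability for every $\alpha_1\ge1$.

Anderson's inequality states that decreasing the covariance of a centered Gaussian cannot decrease the mass of a symmetric convex set. Hence $s(W')\le s(W)$ whenever $W'\succeq W$.

**Proposition A.3.** Let $u_j=\mu_j-\theta^*$. For each completed stage $j$, with probability at least $1-\delta'$,

$$\Psi(u_{j+1})\le s(\bar W_j)/2.$$

**Proof.** Condition on the history before the stage and on all seeds. The arms of the stage and $W=\bar W_j$ are then fixed.

*Step 1: Scalar comparison.* Let $\xi$ be centered and $1$-sub-Gaussian, let $g\sim\mathcal N(0,1)$, and let $a\ge0$. The inequality $y_+\le e^{by-1}/b$ with $b=a+1$ gives $\mathbb E(\pm\xi-a)_+\le e^{-(1+a^2)/2}$. On the other hand,

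$$\mathbb E(4g-a)_+=\frac4{\sqrt{2\pi}}\int_0^\infty ye^{-(y+a/4)^2/2}\,dy\ge\sqrt{2/\pi}\,e^{-a^2/16}\ge e^{-(1+a^2)/2}.$$

Every convex function on $\mathbb R$ is an affine function plus a positive mixture of the functions $(\pm y-a)_+$ with $a\ge0$. Hence $\mathbb EF(\xi)\le\mathbb EF(4g)$ for every convex $F$.

*Step 2: A seminorm.* The set $K=\{y:\Psi(\tau_0W^{-1/2}y/3)\le s(W)\}$ is closed, convex and symmetric, and $\mathbb P(G\in K)\ge1/2$. It contains the centered ball of radius $2/3$. Otherwise, separation would place it in a slab of Gaussian mass $2\Phi(2/3)-1<1/2$. Its gauge $N_K$ is thus a $\frac32$-Lipschitz seminorm, and $K=\{N_K\le1\}$.

Gaussian concentration [19, Theorem 5.5] gives

$$\mathbb E\exp\big(b(N_K(G)-\mathbb EN_K(G))\big)\le e^{9b^2/8}\qquad(b\in\mathbb R).$$

In particular, the standard deviation of $N_K(G)$ is at most $3/2$. A mean lies within one standard deviation of any median, so $\mathbb EN_K(G)\le5/2$.

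*Step 3: The estimation error.* We have

$$W^{1/2}u_{j+1}=Z-\lambda W^{-1/2}\theta^*,\qquad Z=\sum_{t\in I_j}W^{-1/2}x_t\xi_{t+1}.$$

For $b>0$, the function $\exp(bN_K(\cdot)/(4\nu))$ is convex. Use Step 1 conditionally to replace the noises by independent $\mathcal N(0,16\nu^2)$ variables, starting from the last. The resulting Gaussian vector has covariance at most $16\nu^2I$. By Jensen's inequality, raising the covariance to $16\nu^2I$ can only increase the expectation. Thus

$$\mathbb Ee^{bN_K(Z)/(4\nu)}\le\mathbb Ee^{bN_K(G)}\le e^{5b/2+9b^2/8}.$$

Chernoff's bound gives $N_K(Z)\le10\nu+6\nu\sqrt{2\log(1/\delta')}$ with probability at least $1-\delta'$. Also, $N_K(\lambda W^{-1/2}\theta^*)\le\frac32\sqrt\lambda S$. Together these give $N_K(W^{1/2}u_{j+1})\le\tau_0/6$, which means that $\Psi(2u_{j+1})\le s(W)$. Convexity and $\Psi(0)=0$ complete the proof. ∎

**Proof of Theorem 3.3.** Fix $t\in I_j$, and let $y=\tau_0W_t^{-1/2}G$. By the definition of $\Psi$, every $x\in\mathcal X$ satisfies

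$$\tfrac12\Delta(x)-\Psi(u_j)\le(x^*-x)^\top\mu_j\le\tfrac32\Delta(x)+\Psi(u_j).\tag{9}$$

Let $F(\theta)=J(\theta)-x^{*\top}\theta=\max_x(x-x^*)^\top\theta$, which is nonnegative. The right inequality in (9) gives

$$F(\mu_j+y)+F(\mu_j-y)\ge\max_\pm F(\mu_j\pm y)\ge3\Psi(y/3)-\Psi(u_j).$$

The terms $\pm x^{*\top}y$ cancel in the average of $J(\mu_j+y)$ and $J(\mu_j-y)$. Therefore

$$\max_\pm J(\mu_j\pm y)\ge x^{*\top}\mu_j+\tfrac32\Psi(y/3)-\tfrac12\Psi(u_j).$$

With probability at least $1/2$, we have $\Psi(y/3)\ge s(W_t)$. Since $y$ and $-y$ have the same law, it follows that $\Pi_t(J\ge v)\ge1/4$ for

$$v=x^{*\top}\mu_j+\tfrac32s(W_t)-\tfrac12\Psi(u_j).$$

Let $w_t=\|x_t\|_{W_t^{-1}}$. Theorem A.2, the left inequality in (9) and $s(W_t)\ge s(\bar W_j)$ give

$$\mathbb E_t\Delta_t\le2\tau_0C\sqrt{\mathbb E_tw_t^2}+3\Psi(u_j)-3s(\bar W_j).\tag{10}$$

Suppose that the conclusion of Proposition A.3 holds for every completed stage. Since $|I_{j+1}|\le2|I_j|$, we have $|I_{j+1}|\Psi(u_{j+1})\le|I_j|s(\bar W_j)$. The last two terms of (10) therefore sum, over all rounds, to at most $3\Psi(u_0)=3\Psi(-\theta^*)\le3S$.

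By (1) and (6), each stage satisfies $\sum_{t\in I_j}\mathbb E_tw_t^2\le\Gamma$ with probability at least $1-\delta'$. On these events,

$$\sum_t\sqrt{\mathbb E_tw_t^2}\le\sum_{j:\,2^j\le T}\sqrt{2^j\Gamma}\le\tfrac72\sqrt{T\Gamma}.$$

Hence $\sum_t\mathbb E_t\Delta_t\le7\tau_0C\sqrt{T\Gamma}+3S$, and (8) gives the claim. There are at most $T$ stages, so the failure probability is at most $(2T+1)\delta'\le\delta$. ∎

### A.4 Proofs of Results in Section 3.4

We use the tail bound

$$\Phi(-y)\ge\frac{y}{1+y^2}\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\ge e^{-y^2}\qquad(y\ge2).\tag{11}$$

The first inequality is the Mills ratio bound. The second holds at $y=2$, and $ye^{y^2/2}/(1+y^2)$ is increasing. It follows that $\Phi(-y)>e^{-y^2-4}$ for all $y\ge0$.

**Proof of Theorem 3.4.** Fix $x\ne0$. The variable $Z=x^\top(\tilde\theta_t-\hat\theta_t)/(\tau\|x\|_{V_t^{-1}})$ is standard normal under $\Pi_t$. Put $y_1=\sqrt{2(q_2\omega+L)}$. Proposition A.1 gives

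$$Q_t(Z\ge\beta_T/\tau)\ge\Phi(-\beta_T/\tau)^{q_1}/M>e^{-\omega},\qquad Q_t(Z>y_1)\le e^{(L-y_1^2/2)/q_2}=e^{-\omega}.$$

Consequently,

$$\beta_T\|x\|_{V_t^{-1}}\le\mathcal Q(\gamma,x^\top\tilde\theta_t)-x^\top\hat\theta_t\le\tau y_1\|x\|_{V_t^{-1}},$$

and this is trivially true for $x=0$. On $\mathcal E_t$, the index of an optimal arm is at least $J_t(\theta^*)$, and hence so is the index of $x_t$. Thus $\Delta_t\le(\beta_T+\tau y_1)\|x_t\|_{V_t^{-1}}$. Sum over $t$ and use Cauchy–Schwarz and (1). ∎

### A.5 Proofs of Results in Section 3.5

**Proof of Theorem 3.5.** The three parts share one setup. Let $\theta^*=Se_d$, $k=d-1$ and $h=\Lambda/T$. The condition on $T$ implies $T\ge100$ and $0<\Lambda\le\log T$.

For $t\le T/2$, set $\mathcal X_t=\{0\}$ and $Q_t=\Pi_t$. Call the other rounds *active*, and for these put $a_t=e^{-h(T-t)/2}\le1$. Every active round satisfies

$$\beta_t\ge\beta_T/\sqrt2,\qquad a_t^2/h\ge Te^{-\Lambda/2}/\Lambda\ge Te^{-\Lambda}=\lambda dM.\tag{12}$$

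The first inequality uses concavity of the logarithm, and the second chain uses $\Lambda\le e^{\Lambda/2}$. We will also use $\sum_{i\ge1}e^{-ib}\le1/b$ for $b>0$.

**Part 1).** Take $Q_t=\Pi_t$ and $g=\min\{S/2,\ \beta_Td\sqrt h/512\}$. In active rounds, let

$$\mathcal X_t=\{0\}\cup\{\tfrac12a_tv-(g/S)e_d:\ \|v\|=1,\ v_d=0\}.$$

Each nonzero arm has regret $g$. Let $\theta'$ denote the first $k$ coordinates of $\tilde\theta_t$. A nonzero arm is pulled whenever $\tilde\theta_{t,d}\le S$ and $\frac12a_t\|\theta'\|>g$. On $\mathcal E_t$, the first event has conditional probability at least $\Phi(-1)>0.158$.

For the second event, let $U_t$ be the upper left $k\times k$ block of $V_t$. By (12),

$$\operatorname{tr}U_t\le k\lambda+a_t^2/h\le2a_t^2/h.$$

So $U_t$ has $n\ge k/2$ eigenvalues that are at most $4a_t^2/(kh)$. By the Schur complement formula, the covariance of $\theta'$ is at least $\beta_t^2U_t^{-1}$. It therefore has $n$ eigenvalues that are at least $b^2=\beta_t^2kh/(4a_t^2)$.

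A normal variable $Y$ with any mean and variance at least $b^2$ satisfies $\mathbb Ee^{-512Y^2/b^2}\le1025^{-1/2}$. The coordinates of $\theta'$ in an eigenbasis of its covariance are independent. Markov's inequality gives

$$\Pi_t\big(\|\theta'\|\le b\sqrt n/32\big)\le(e/1025)^{n/2}<0.052.$$

Outside this event,

$$\tfrac12a_t\|\theta'\|>\beta_t\sqrt{khn}/128\ge\beta_Td\sqrt h/512\ge g.$$

Thus, on $\mathcal E_t$, a nonzero arm is pulled with conditional probability at least $1/10$. Since $\mathbb P(\mathcal E_t)\ge3/4$, we obtain $\mathbb ER(T)\ge3gT/80$. This is the claim with $H=d$.

**Parts 2) and 3).** Suppose that $z>0$ satisfies

$$\mathcal D(u^\top\eta<-1-z)\ge e^{-L}\tag{13}$$

for every $i\le k$ and every unit vector $u$ with nonnegative entries supported on $\{i,d\}$. We first prove the bound with $H=Mz^2$, and then choose $z$.

*Step 1: The instance.* Put $N=1/(Mkh)$ and $g=\min\{S,\ z\beta_T/\sqrt{6N}\}$. The condition on $T$ gives $N\ge4\log(4T)$. In an active round, let $i(t)\in\{1,\dots,k\}$ be congruent to $t$ modulo $k$, and set

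$$\mathcal X_t=\{a_te_{i(t)},\ -(g/S)e_d\},\qquad y_t=a_te_{i(t)}+(g/S)e_d,\qquad B_t=\{\theta:y_t^\top\theta<0\}.$$

The second arm has regret $g$, and it is pulled when $\tilde\theta_t\in B_t$.

If $\Pi_t(B_t)\ge e^{-L}$, define

$$Q_t=\tfrac1M\Pi_t+\big(1-\tfrac1M\big)\Pi_t(\,\cdot\mid B_t).$$

Otherwise, let $Q_t=\Pi_t$. In both cases $1/M\le dQ_t/d\Pi_t\le e^L$, so Assumption 3.1 holds.

We realize the mixture with independent Bernoulli$(1/M)$ variables $Z_t$. The sample is drawn from $\Pi_t(\cdot\mid B_t)$ when $Z_t=0$ and $\Pi_t(B_t)\ge e^{-L}$, and from $\Pi_t$ otherwise.

*Step 2: A good event.* For active $t$, let $Y_t=\sum_s(a_s/a_t)^2Z_s$, where the sum runs over active $s<t$ with $i(s)=i(t)$. The weights lie in $[0,1]$ and sum to at most $1/(kh)$. Hence $\mathbb Ee^{Y_t}\le e^{(e-1)N}$, and

$$\mathbb P(Y_t>2N)\le e^{-N/4}\le1/(4T).$$

Since $M\ge2$, Hoeffding's inequality shows that at least $T/8$ active rounds have $Z_t=0$, except with probability at most $e^{-T/16}\le1/4$. So, with probability at least $1/4$, this count holds, all $Y_t\le2N$, and all $\mathcal E_t$ hold. We work on this event.

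*Step 3: The second arm is pulled in every active round with $Z_t=0$.* We use induction on $t$. The matrix $V_t$ is diagonal. By the induction hypothesis and (12), its $i(t)$-th diagonal entry is at most

$$\lambda+a_t^2Y_t\le3Na_t^2.$$

Thus $\|y_t\|_{V_t^{-1}}\ge(3N)^{-1/2}$, and $y_t^\top\theta^*=g\le z\beta_t\|y_t\|_{V_t^{-1}}$. On $\mathcal E_t$, it follows that

$$y_t^\top\hat\theta_t\le(1+z)\beta_t\|y_t\|_{V_t^{-1}}.$$

Applying (13) to $u=V_t^{-1/2}y_t/\|y_t\|_{V_t^{-1}}$ gives $\Pi_t(B_t)\ge e^{-L}$. Therefore $Z_t=0$ implies $\tilde\theta_t\in B_t$, which completes the induction. Using $k\ge d/2$, we conclude that

$$\mathbb ER(T)\ge\frac{gT}{32}\ge\frac1{32}\min\Big\{ST,\ z\beta_T\sqrt{MdT\Lambda/12}\Big\}.$$

*Step 4: The choice of $z$.* For Part 2), take $z=\sqrt L/2$. Since $L\ge4$, we have $1+z\le\sqrt L$, and (11) gives (13).

For Part 3), let $\mathcal D$ be the law of

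$$\eta=G-\chi\sqrt d\,(e_\iota+e_d),$$

where $G\sim\mathcal N(0,I_d)$, $\chi$ is uniform on $\{0,1\}$, $\iota$ is uniform on $\{1,\dots,k\}$, and the three are independent.

Anti-concentration holds with $\kappa_1=\Phi(-1)/2$. Since $\mathbb Ee^{\|G\|^2/4}=2^{d/2}$, with probability at least $1-\zeta$ we have

$$\|\eta\|^2\le2\|G\|^2+4d\le4d\log2+8\log(1/\zeta)+4d\le8d\log(e/\zeta).$$

So Type-I concentration holds with $c_1=8$ and $c_1'=e$.

Any $u$ in (13) has $u_i+u_d\ge1$. The event $\{\chi=1,\ \iota=i,\ u^\top G<-1\}$ has probability $\Phi(-1)/(2k)\ge1/(13d)\ge e^{-L}$. On this event, $u^\top\eta<-1-\sqrt d$. Thus (13) holds with $z=\sqrt d$. ∎

**Proof of Corollary 3.6.** With constants depending only on $\alpha_1$ and $\alpha_2$,

$$(1+C_{\rm III}(\kappa_1))^2\asymp d+M(1+L)\asymp d+\epsilon^{1/(\alpha_1-1)}\log(1+\epsilon).$$

The upper bound follows from Theorem 3.2, $S\le\beta_T$ and $R(T)\le2ST$.

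For the lower bound, note that $\Lambda\ge\frac12\log T$. If $M\ge2$ and $L\ge4$, take the larger of the bounds in Parts 1) and 2) of Theorem 3.5. Otherwise, $\epsilon$ is bounded in terms of $\alpha_1$ and $\alpha_2$, and Part 1) suffices. ∎

**Proof of Theorem 3.7.** Let $\mathcal X_t=\{e_1,\dots,e_d\}$, $n=3T/(2d)$ and $g=\min\{S,\tau\sqrt{\rho/n}\}$.

First run the policy with $\theta^*=0$ and exact inference. Some arm $i$ is pulled at most $T/d$ times in expectation. By Markov's inequality, it is pulled at most $n$ times with probability at least $1/3$.

Now take $\theta^*=ge_i$. Let $n_t$ be the number of pulls of arm $i$ before round $t$, and let $\hat\theta_t^0=V_t^{-1}\sum_{s<t}x_s\xi_{s+1}$. Define $Q_t=\mathcal N(\hat\theta_t^0,\tau^2V_t^{-1})$ if $n_t\le n$, and $Q_t=\Pi_t$ otherwise. In the first case,

$$m_t^2:=\tau^{-2}\|\hat\theta_t-\hat\theta_t^0\|_{V_t}^2=\frac{g^2n_t^2}{\tau^2(n_t+\lambda)}\le\rho.$$

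The densities $p_1$ of $\Pi_t$ and $p_2$ of $Q_t$ satisfy $\int p_1^\alpha p_2^{1-\alpha}=e^{\alpha(\alpha-1)m_t^2/2}$, and both KL divergences equal $m_t^2/2$. By the definition of $\rho$, Assumption 3.1 holds.

Couple the two runs through the same noise and the same seeds. As long as $n_t\le n$, the policy receives the same inputs in both runs and pulls the same arms. Hence, with probability at least $1/3$, the optimal arm is pulled at most $n\le3T/4$ times. Therefore

$$\mathbb ER(T)\ge gT/12\ge\tfrac1{15}\min\{ST,\tau\sqrt{\rho dT}\}.\qquad∎$$
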